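# Photodissociation in Quantum Chaotic Networks: A Monotonicity Law for Cross-Section Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a molecule made of chaotic wells joined by bottlenecks, each well described at fixed energy by a circular ensemble. For series-parallel networks and trees, in all three symmetry classes and with arbitrary channel numbers and transmissions, we prove that opening a bottleneck cannot increase the average of any convex function of the normalized total photodissociation cross section. This follows from a quantum form of Rayleigh's monotonicity law. Among networks without dead ends, that law holds exactly for the series-parallel ones. For one well with at least two equivalent channels, we bound the time-reversal invariant distribution on both sides by the known unitary one. We also prove the $q^{-3/2}$ law for every finite connected network with weak exits.

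---

A molecule excited above its dissociation threshold may pass through several regions of phase space before it breaks up. The motion in each region can be chaotic while the passages between them admit only a few quantum channels. The absorption spectrum then ranges from isolated lines to a smooth continuum, depending on how open these passages are. One expects a wider passage to give a smoother spectrum. Interference makes this far from obvious, since a new path can cancel the old ones.

For a single chaotic region, Fyodorov and Alhassid [1] found the distribution of the normalized cross section $q=\sigma/\langle\sigma\rangle$ for arbitrary transmission coefficients when time-reversal symmetry is broken. With that symmetry, the distribution was known for one channel and for perfect transmission [2], and was later obtained for homogeneous broadening [3]. Related distributions at arbitrary coupling are described as largely open in Ref. [4]. Reference [1] also made two proposals about weakly open systems. The first is that the time-reversal invariant case follows by halving the number of channels. The second is that a law $\mathcal P(q)\propto q^{-3/2}$ is generic.

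For resistor networks, comparison theorems take the place of exact solutions. The effective conductance is a nondecreasing function of each conductance (Rayleigh's law) and also a concave one [5]. In coherent conductors, on the other hand, analogues of the Braess paradox have been reported [6]. The closest positive result known to us is Poudevigne's convex-order monotonicity for the vertex-reinforced jump process [7]. That process is equivalent to a simplified supersymmetric model rather than to a wave problem.

Here we prove a monotonicity and concavity law for ensemble averages in fully coherent series-parallel networks, and show that it fails on all other graphs without dead ends. No expansion in the coupling or in the number of channels is used. The proof relies on subharmonicity, a tool used for transfer matrices by Herman [8]. The same class of graphs governs the direction of classical currents and the classical Braess paradox [9].

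We first fix the symmetry class $\beta=1,2,4$ and put $b=\beta/2$. Let $V_n$ be the complex vector space of symmetric $n\times n$ matrices ($\beta=1$), of all $n\times n$ matrices ($\beta=2$), or of self-dual $2n\times2n$ matrices ($\beta=4$). For $\beta=4$ a channel is a Kramers pair, and degenerate eigenvalues are counted once. A *mode change* is a map $A\mapsto uAu'$ with $u$ unitary. Here $u'$ is, respectively, the transpose of $u$, any unitary matrix, or the dual of $u$.

We use three standard facts [10].

(i) A mode change brings any $A\in V_n$ to nonnegative diagonal form. The circular ensemble is the unique law on the unitary elements of $V_n$ that is invariant under mode changes. Joining channels preserves unitarity and the symmetry class.

(ii) Divide the channels of a unitary element of $V_{m+n}$ into two groups. Separate mode changes in the two groups reduce it to a direct sum of mirrors (perfectly reflecting channels) and barriers

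$$
\begin{pmatrix}\sqrt{1-T_i}&\sqrt{T_i}\\ \sqrt{T_i}&-\sqrt{1-T_i}\end{pmatrix}.\tag{1}
$$

Up to zeros, the $T_i$ form the list $T(A)$ of eigenvalues of $1-A^\dagger A$, where $A$ is the reflection block of *either* group.

(iii) In the circular ensemble, the $\min(m,n)$ transmission eigenvalues have density proportional to

$$
\prod_{i<j}|T_i-T_j|^\beta\prod_iT_i^{\,b(|m-n|+1)-1}.\tag{2}
$$

A *network* is a finite graph $G$ with two marked vertices, the optically excited well $o$ and the continuum $\infty$. Every vertex other than $\infty$ is a well. Each edge is a *bottleneck*: it carries a finite list $T=(T_1,\dots,T_n)$ of channels with barriers (1). Channels ending at $\infty$ are open leads, called exits. Each well $v$ scatters all its channels by an independent matrix $S_v$ from the circular ensemble.

The well $o$ has one more lead, which represents the photon. Let $r$ be the reflection amplitude in this lead. The normalized cross section is

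$$
q=\frac{p}{|1-r|^2},\qquad p=1-|r|^2 .\tag{3}
$$

For one well, this is the standard fixed-energy form of the model of Ref. [1] without direct transitions [11,12]. We take it as the definition for every network.

The linear equations for the amplitudes are almost surely nonsingular. Indeed, a common phase of all the $S_v$ preserves their law, and the determinant is a polynomial in that phase with constant term one. A mode change in the photon lead shows that the phase of $r$ is uniform and independent of $p$.

Call the network *connected* if a path of channels with $T_i>0$ joins $o$ to $\infty$. Then $p>0$ when the wells route the wave along this path and reflect all other channels with generic phases. Since $p$ is a ratio of real-analytic functions on a connected manifold, $p>0$ almost surely. Hence $\langle q\rangle=1$. For any network, $\langle q\rangle\le1$.

We write $q\preceq q'$, and say that $q$ fluctuates less than $q'$, if

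$$
\langle\min(q,k)\rangle\ge\langle\min(q',k)\rangle\qquad\text{for all }k>0 .\tag{4}
$$

For variables of mean one this is the convex order: $\langle f(q)\rangle\le\langle f(q')\rangle$ for every convex $f$. It orders the variances, all higher and inverse moments, and the typical values $\exp\langle\ln q\rangle$.

The natural coordinates for a bottleneck are

$$
\gamma_i=-\ln(1-T_i).
$$

For one well, the Moldauer–Simonius relation [13] identifies $\sum_i\gamma_i$ with $2\pi$ times the mean resonance width in units of the level spacing.

An *openness measure* is a symmetric function $\phi$ of finite lists $T$, unchanged by appending zeros, which for each $n$ is continuous on $[0,1]^n$ and is concave and nondecreasing in $(\gamma_1,\dots,\gamma_n)$. Examples are

$$
\sum_iT_i,\qquad \sum_iT_i-\max_iT_i=\min_j\sum_{i\ne j}T_i .\tag{5}
$$

The first is the conductance, or cumulative reaction probability.

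A *two-terminal subnetwork* $N$ is a set of edges together with two distinct vertices, its terminals. Every other vertex met by $N$ is called inner; it must differ from $o$ and $\infty$ and have all its edges in $N$. Replacing the channels at the terminals by leads gives a random list $T[N]$ of transmission eigenvalues. In particular $T[G]$, with terminals $o$ and $\infty$, lists the effective transmission coefficients of the excited well.

A bottleneck $e$ is *exposed* if there is a chain of two-terminal subnetworks

$$
\{e\}=N_0\subset N_1\subset\dots\subset N_l=G,\tag{6}
$$

each sharing at least one terminal with the next. The inclusions refer to both edges and inner wells. There are three main examples.

- In any graph, a bottleneck touching $o$ or $\infty$ is exposed.
- In a series-parallel graph, built from single edges by series and parallel connections, every bottleneck is exposed. The construction supplies the chain.
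- In a tree rooted at $o$, with exits attached to any of its wells, every bottleneck is exposed. The successively larger branches containing it, with their exits, supply the chain.

We say that $G$ has *no dead ends* if every edge lies on a self-avoiding path from $o$ to $\infty$.

**Theorem 1.** *Let $\beta=1$, $2$ or $4$.*

*(a) Let $e$ be exposed, and keep the other bottlenecks fixed. For every openness measure $\phi$, the average $\langle\phi(T[G])\rangle$ is an openness measure of the list carried by $e$. So is $\langle\min(q,k)\rangle$, for every $k>0$.*

*(b) Let $G$ have no dead ends. The average $\langle\phi(T[G])\rangle$ is nondecreasing in every transmission coefficient, for all choices of lists and all openness measures $\phi$, if and only if $G$ is series-parallel. For $\beta=4$, this remains true if only the conductance is used as $\phi$.*

Thus one may raise a transmission coefficient in an exposed bottleneck, add a channel to it, or equalize its $\gamma_i$ at fixed sum. None of these operations lowers the mean conductance or increases the fluctuations of $q$.

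The proof begins with a reduction rule. *Inside a larger network, a two-terminal subnetwork $N$ may be replaced by one bottleneck carrying the random list $T[N]$, independent of the remaining wells.* This replacement changes neither the law of the larger network's transmission list nor that of $r$.

To see this, condition on the inner wells of $N$ and apply (ii). At a terminal that is a well, the mode change is absorbed by the circular ensemble. Closing some channels of that well with mirrors leaves a unitary matrix whose law is invariant under mode changes of the other channels. By (i), it is again circular. At a terminal consisting of leads, mode changes and mirrors affect neither $r$ nor the nonzero transmission eigenvalues.

Next we relate openness to complex analysis. A continuous function is plurisuperharmonic if it is superharmonic on each complex line. This property is preserved by holomorphic substitutions, bounded averages, uniform limits and continuous infima. For a continuous function it also extends across a complex hypersurface [14].

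**Lemma 1.** *A continuous symmetric function $\phi$ on $[0,1]^n$ is concave and nondecreasing in $\gamma$ if and only if $A\mapsto\phi(T(A))$ is plurisuperharmonic on the ball $\|A\|<1$ of $V_n$.*

*Proof.* Assume plurisuperharmonicity, and take $A=\operatorname{diag}(e^{\zeta_i})$ with $\operatorname{Re}\zeta_i=-\gamma_i/2$. A plurisuperharmonic function of $\zeta$ that depends only on $\operatorname{Re}\zeta$ is concave. A bounded concave function on the positive orthant is nondecreasing.

Conversely, on the open orthant $\phi$ is an infimum of affine functions $c_0+\sum_ic_i\gamma_i$ with $c_1,\dots,c_n\ge0$. Order the variables so that $\gamma_1\le\dots\le\gamma_n$. By symmetry and the rearrangement inequality, we may take $c_1\ge\dots\ge c_n\ge c_{n+1}=0$. Then

$$
\sum_ic_i\gamma_i=\sum_j(c_j-c_{j+1})(\gamma_1+\dots+\gamma_j).
$$

The partial sum $\gamma_1+\dots+\gamma_j$ equals $-2\ln\|\wedge^jA\|$ for $\beta=1,2$, and $-\ln\|\wedge^{2j}A\|$ for $\beta=4$. It is plurisuperharmonic because the exterior powers are holomorphic in $A$. Hence $\phi(T(A))$ is plurisuperharmonic where $\det A\ne0$, and by continuity on the whole ball. ∎

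**Lemma 2.** *Let $N$ be a two-terminal network of any shape, and let $e$ be a bottleneck touching a terminal. If $\phi$ is an openness measure, then so is*

$$
\Phi(T)=\langle\phi(T[N])\rangle ,
$$

*regarded as a function of the list $T$ on $e$.*

*Proof.* If $e$ joins the two terminals, $T[N]$ consists of $T$ and a list that does not depend on $T$. The claim is then immediate.

Otherwise $e$ joins an inner well $v$ to a terminal $y$. By (ii), we may compute $T[N]$ from the reflection matrix $C$ at the *other* terminal $x$. A wave that crosses $e$ into $y$ never returns. Therefore $e$ enters $C$ only through its reflection block $A$, which is diagonal with entries $\pm\sqrt{1-T_i}$. Explicitly,

$$
C(A)=\Sigma_{xx}+\Sigma_{xv}A(1-\Sigma_{vv}A)^{-1}\Sigma_{vx},\tag{7}
$$

where $\Sigma$ is the scattering matrix of $N$ with the $n$ channels of $e$ at $v$ replaced by leads.

Now let $A$ be any contraction in $V_n$. A mode change of $A$ can be absorbed into $S_v$, so the law of $C(A)$ depends only on $T(A)$. Consequently

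$$
\Phi(T(A))=\big\langle\phi\big(T(C(A))\big)\big\rangle .\tag{8}
$$

The matrix $C(A)$ is a contraction of the given symmetry class and is holomorphic for $\|A\|<1$. By Lemma 1, $\phi(T(\lambda C(A)))$ is plurisuperharmonic in $A$ for $0<\lambda<1$. It converges uniformly as $\lambda\to1$. Averaging shows that (8) is plurisuperharmonic.

For each fixed contraction $A$, the matrix $1-\Sigma_{vv}A$ is almost surely invertible, because the law of $\Sigma_{vv}$ is invariant under multiplication by a phase. Dominated convergence makes $\Phi$ continuous on $[0,1]^n$. It is symmetric, and appending a zero only adds mirrors. Lemma 1 completes the proof. ∎

The choice of terminal in (7) is the essential step. Seen through the barrier $e$, the scattering matrix involves both $\sqrt{T_i}$ and $\sqrt{1-T_i}$ and is not holomorphic in $A$. Unitarity lets us read the same transmission eigenvalues from the side on which it is.

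*Proof of Theorem 1(a).* Put $\phi_l=\phi$ and work backwards along (6). Replace $N_j$ inside $N_{j+1}$ by a single bottleneck. This bottleneck touches a terminal of $N_{j+1}$. Lemma 2 therefore gives an openness measure $\phi_j$, depending only on $\phi$ and the edges outside $N_j$, such that

$$
\langle\phi_{j+1}(T[N_{j+1}])\rangle=\langle\phi_j(T[N_j])\rangle .
$$

The required function is $\phi_0$.

For the cross section, let $F_k(r)$ be the average of $\min(q,k)$ over the phase of $r$. Since (3) is harmonic in $r$, the function $F_k$ is radial and superharmonic. It extends continuously, with value zero, to $|r|=1$. By Lemma 1 it is a concave nondecreasing function of $-\ln(1-p)$. Evaluating that function at $\sum_i\gamma_i$ defines an openness measure.

Apply Lemma 2 to the single well $o$, with the photon lead as one terminal and $\infty$ as the other. The transmission list between these terminals is $(p)$. It follows that $\langle\min(q,k)\rangle$ for one well is an openness measure $\psi_k$ of its exits. By the reduction rule, $\langle\min(q,k)\rangle=\langle\psi_k(T[G])\rangle$ for any network, and the first assertion applies. ∎

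*Proof of Theorem 1(b).* The "if" part follows from (a). Suppose that $G$ is not series-parallel. By Duffin's theorem [9], it contains a Wheatstone bridge. This consists of four vertices $v_1,\dots,v_4$ and the following paths, disjoint except at their ends:

- paths from $o$ to $v_1$ and from $v_4$ to $\infty$, possibly of length zero;
- four arms $v_1v_2$, $v_1v_3$, $v_2v_4$, $v_3v_4$;
- a bridge $v_2v_3$.

Close all other edges.

We need one limiting operation. Let a bottleneck between an inner well $w$ and a vertex $v$ consist of $n$ channels with $T=1$. Let $n\to\infty$, with the $m$ other channels of $w$ fixed. By (2) and (ii), the well $w$ reduces to $m$ barriers with transmissions tending to one in probability, together with mirrors facing $v$. The mirrors and, in the limit, both mode changes are absorbed at $v$ as in the reduction rule. The scattering matrix is almost surely continuous in the barriers at $T=1$. The limit in law is therefore the network with this edge contracted.

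Give one edge on each arm a single channel with $T=1$. Choose an edge $e$ of the bridge, and contract all remaining edges of the paths, one limit at a time.

When $e$ is closed, two separate wells each join one incoming channel to one exit. Then $T[G]$ consists of two independent variables with density $bT^{b-1}$, and

$$
\langle\min(T_1,T_2)\rangle=\frac{2b^2}{(b+1)(2b+1)},\qquad
\langle T_1+T_2\rangle=\frac{2b}{b+1}.
$$

When $e$ is opened with a number of ideal channels tending to infinity, the two wells merge. Equation (2) with $m=n=2$ then applies. The larger eigenvalue has density $4bT^{4b-1}$, and the ratio of the smaller to the larger is an independent $\mathrm{Beta}(b,2b+1)$ variable. Hence

$$
\langle\min(T_1,T_2)\rangle=\frac{4b^2}{(3b+1)(4b+1)},\qquad
\langle T_1+T_2\rangle=\frac{4b}{3b+1}.
$$

The mean of the second measure in (5) thus falls from $\frac16,\frac13,\frac8{15}$ to $\frac2{15},\frac15,\frac{16}{63}$ for $\beta=1,2,4$. For $\beta=4$ the mean conductance also falls, from $\frac43$ to $\frac87$. At most two transmission eigenvalues are nonzero throughout, so the averages converge. The strict inequalities therefore hold for suitable finite channel numbers. ∎

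We now turn to consequences. The first identifies the extreme cases among single wells with a given mean resonance width.

**Corollary 1.** *Consider one well with arbitrary exits $T_1,\dots,T_M$, where $\kappa=\sum_c\gamma_c\in(0,\infty)$. Let $q_{[n]}$ be the cross section, in the same symmetry class, for $n$ equivalent exits with $\gamma_c=\kappa/n$. Then*

$$
q_{[n]}\preceq q\preceq q_{[1]}\qquad\text{for every }n\ge M.\tag{9}
$$

*Proof.* Pad $\gamma$ with zeros to length $n$. The uniform vector is an average of permutations of $\gamma$, and $\gamma$ is a convex combination of permutations of $(\kappa,0,\dots,0)$. Now use the symmetry and concavity of $\psi_k$. ∎

The limit $n\to\infty$ is homogeneous broadening. For $\beta=1$, the distribution at arbitrary transmissions therefore lies between the two solved cases of Ref. [3] and Refs. [1,2].

The second consequence excludes re-entrant localization on trees and on hierarchical diamond lattices, which are series-parallel.

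**Corollary 2.** *Let $G_n$ be a sequence of networks whose bottlenecks are all exposed and whose transmission coefficients are nondecreasing in a parameter $\lambda$. There are thresholds $\lambda_1\le\lambda_2$, possibly infinite, with the following properties. The cross section $q_n$ tends to zero in probability for $\lambda<\lambda_1$, and for no $\lambda>\lambda_1$. It tends to one in probability for $\lambda>\lambda_2$, and for no $\lambda<\lambda_2$.*

*Proof.* Since $\langle q_n\rangle\le1$, the two behaviors are equivalent to $\langle\min(q_n,1)\rangle\to0$ and $\langle\min(q_n,1)\rangle\to1$. By Theorem 1, this average is nondecreasing in $\lambda$. ∎

Subharmonicity also compares different symmetry classes. Let $q^{(\beta)}_M$ be the cross section of one well with $M$ equivalent exits of transmission $T$. Its distribution for $\beta=2$ is the elementary function found in Ref. [1]. The rule of halving the number of channels turns out to be an inequality at every coupling.

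**Theorem 2.** *For $M\ge2$ and every $0<T\le1$,*

$$
q^{(2)}_M\;\preceq\;q^{(1)}_M\;\preceq\;q^{(2)}_{\lfloor M/2\rfloor}.\tag{10}
$$

*Proof.* We use the Schur recursion that underlies the Killip–Nenciu description of the circular ensembles [15]. Put $\rho=\sqrt{1-T}$, and let $r_M$ be the photon reflection amplitude with $M$ exits.

By (ii) and invariance, the well consists of one barrier facing the photon lead, $M-1$ mirrors, and an independent uniform mode change $(u,u')$ facing the exits. By (2), the reflection modulus $\alpha$ of this barrier satisfies

$$
\operatorname{Prob}(\alpha^2>x)=(1-x)^{a},\qquad a=bM.\tag{11}
$$

The exits return the wave through the matrix $\rho\,u'u$, and $u'u$ is circular of size $M$. Closing its last $M-1$ channels with the mirrors gives the amplitude $\rho\,r_{M-1}$. Thus, in law,

$$
|r_M|=\left|\frac{\alpha+\rho r_{M-1}}{1+\alpha\rho r_{M-1}}\right|,\qquad |r_0|=1,\tag{12}
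$$

where $r_{M-1}$ has uniform phase and is independent of $\alpha$.

Let $F$ be radial, superharmonic, and continuous on the closed disc. Define

$$
H(\alpha,w)=\int_0^{2\pi}F\!\left(\frac{\alpha+we^{i\theta}}{1+\alpha we^{i\theta}}\right)\frac{d\theta}{2\pi}.
$$

This is radial and superharmonic in $w$, hence nonincreasing in $|w|$. It is symmetric in $\alpha$ and $|w|$, so it is also nonincreasing in $\alpha$.

Put $(L_aF)(r)=\langle H(\alpha,\rho r)\rangle$, with $\alpha$ distributed as in (11) and $\alpha=1$ for $a=0$. The operator $L_a$ preserves our class of functions and their pointwise order. Moreover, $L_aF$ is nondecreasing in $a$, and $L_0F$ is the constant $F(1)$. By (12),

$$
\big\langle\min(q^{(\beta)}_M,k)\big\rangle=L_{a_J}\cdots L_{a_1}L_{a_0}F_k,\qquad a_j=b(M-j)_+ ,
$$

for any $J\ge M$. The right side is nondecreasing in each $a_j$. The inequalities

$$
(M-j)_+\ge\tfrac12(M-j)_+\ge(\lfloor M/2\rfloor-j)_+
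$$

now give (10). ∎

At $T=1$ only $a_0$ matters, so for even $M$ the upper bound in (10) is attained. It is not attained at weak coupling, as the next result shows. This result places no restriction on the shape of the graph.

**Theorem 3.** *Fix a connected network with $\beta=1$, $2$ or $4$, and multiply the transmission coefficients of all exits by $\varepsilon$. There is a constant $0<\mathcal A<\infty$ such that, for every compact interval $I\subset(0,\infty)$,*

$$
\operatorname{Prob}(q\in I)=\frac{\mathcal A\sqrt\varepsilon}{2\pi}\int_Iq^{-3/2}\,dq+o(\sqrt\varepsilon),\qquad \varepsilon\to0.\tag{13}
$$

*For one well with $M$ exits of transmission $\varepsilon$,*

$$
\mathcal A=\frac{\Gamma(bM+\frac12)}{\Gamma(bM)}\,\frac{\Gamma(b+\frac12)}{\Gamma(b+1)}.\tag{14}
$$

*Proof.* Given $p\in(0,1)$, the uniform phase in (3) gives $q$ the density

$$
\frac1\pi\,q^{-3/2}\left(\frac4p-2-q-\frac1q\right)^{-1/2}
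$$

wherever the bracket is positive. This is the known origin of the symmetry $\mathcal P(1/q)=q^3\mathcal P(q)$ [3,12]. It implies, uniformly for $0\le p\le1$,

$$
\operatorname{Prob}(q\in I\mid p)=\frac{\sqrt p}{2\pi}\int_Iq^{-3/2}\,dq+O(p).\tag{15}
$$

Let $\mathcal S$ be the scattering matrix of the whole network. Averaging over the common phase of the wells leaves only the direct reflection at an exit $c$, so $|\langle\mathcal S_{cc}\rangle|^2=1-\varepsilon T_c$. By unitarity,

$$
\langle p\rangle\le\sum_c\big(1-\langle|\mathcal S_{cc}|^2\rangle\big)\le\varepsilon\sum_cT_c.\tag{16}
$$

Also, $p=\varepsilon\sum_cT_c|\chi_c|^2$, where $\chi_c$ is the amplitude incident on exit $c$ from inside. As $\varepsilon\to0$, these amplitudes converge almost surely to their values with the exits closed. Hence $p/\varepsilon$ has an almost sure limit $X$. This limit is positive in a neighborhood of the configuration that routes the wave along a path to an exit.

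By (16), $\sqrt{p/\varepsilon}$ is uniformly integrable. Averaging (15) proves (13), with $\mathcal A=\langle\sqrt X\rangle$.

For one well, write $X_M$ for this limit. Equation (12) gives

$$
X_M=Z_M(1+X_{M-1}),\qquad X_0=0,
$$

in law. Here $Z_M=(1-\alpha^2)/|1+\alpha e^{i\theta}|^2$ is independent of $X_{M-1}$ and is the cross section at perfect transmission. Put $a=bM$. Mapping the disc to the upper half-plane in (11) gives a density proportional to $z^{a-1}[x^2+(1+z)^2]^{-a-1}$. Integrating over $x$ shows that $Z_M$ has density proportional to $z^{a-1}(1+z)^{-2a-1}$, as in Ref. [2]. Therefore

$$
\langle Z_M^s\rangle=\frac{\Gamma(a+s)\Gamma(a+1-s)}{\Gamma(a)\Gamma(a+1)}.
$$

We claim that $X_M$ is the ratio of independent gamma variables with shapes $a$ and $b+1$. For $M=1$, this is the preceding formula. If it holds for $M-1$, then

$$
\langle(1+X_{M-1})^s\rangle=\frac{\Gamma(b+1-s)\Gamma(a+1)}{\Gamma(b+1)\Gamma(a+1-s)}.
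$$

Multiplying the two expressions gives

$$
\langle X_M^s\rangle=\frac{\Gamma(a+s)\Gamma(b+1-s)}{\Gamma(a)\Gamma(b+1)},\qquad -a<\operatorname{Re}s<b+1 .
$$

This proves the claim, and $s=\frac12$ gives (14). ∎

For $\beta=2$, Eq. (14) agrees with the weak-coupling limit of the formula in Ref. [1]. For $\beta=1$, the amplitude exceeds the value obtained by halving $M$ in that formula by the factor $4/\pi$. The proposed $q^{-3/2}$ law therefore holds for these networks, while the halving rule does not give its exact prefactor.

In conclusion, averages of openness measures, including the cross-section averages that define the convex order, are monotone and concave in every exposed bottleneck. Among graphs without dead ends, the full monotonicity law characterizes the series-parallel ones in each symmetry class. Our assumptions are coherent scattering at a fixed energy, independent circular ensembles in the wells, and no direct optical transitions. The counterexamples in Theorem 1(b) concern the transmission eigenvalues. We have not decided whether the cross section alone remains monotone on other graphs. For $\beta=1$ on the cubic lattice, a positive answer would exclude re-entrant localization in three dimensions for this model.

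---

[1] Y. V. Fyodorov and Y. Alhassid, Phys. Rev. A **58**, R3375 (1998), cond-mat/9802105.

[2] T. Sh. Misirpashaev, P. W. Brouwer and C. W. J. Beenakker, Phys. Rev. Lett. **79**, 1841 (1997).

[3] D. V. Savin, H.-J. Sommers and Y. V. Fyodorov, JETP Lett. **82**, 544 (2005), cond-mat/0502359; Y. V. Fyodorov, D. V. Savin and H.-J. Sommers, J. Phys. A **38**, 10731 (2005).

[4] Y. V. Fyodorov and E. Safonova, arXiv:2305.12406.

[5] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks* (MAA, 1984); C. E. Shannon and D. W. Hagelbarger, J. Appl. Phys. **27**, 42 (1956).

[6] M. G. Pala *et al.*, Phys. Rev. Lett. **108**, 076802 (2012); A. L. R. Barbosa, D. Bazeia and J. G. G. S. Ramos, Phys. Rev. E **90**, 042915 (2014).

[7] R. Poudevigne, *Monotonicity and phase transition for the VRJP and the ERRW*, arXiv:1911.02181.

[8] M. R. Herman, Comment. Math. Helv. **58**, 453 (1983).

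[9] R. J. Duffin, J. Math. Anal. Appl. **10**, 303 (1965); I. Milchtaich, Games Econ. Behav. **57**, 321 (2006).

[10] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997); P. J. Forrester, *Log-Gases and Random Matrices* (Princeton University Press, 2010).

[11] P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995); T. Gorin, B. Mehlig and W. Ihra, cond-mat/0404440.

[12] Y. V. Fyodorov and D. V. Savin, JETP Lett. **80**, 725 (2004), cond-mat/0409084.

[13] P. A. Moldauer, Phys. Rev. **157**, 907 (1967); M. Simonius, Phys. Lett. B **52**, 279 (1974).

[14] M. Klimek, *Pluripotential Theory* (Oxford University Press, 1991), Chap. 2.

[15] R. Killip and I. Nenciu, Int. Math. Res. Not. **2004**, 2665 (2004).
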